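# ON THE COMPLEXITY OF PARTIAL REGULARIZATION FOR VARIATIONAL INEQUALITIES WITH MONOTONE AFFINE MAPPINGS

Claude

*Autonomous unpublished manuscript*

We study how many of the $n$ Browder-Tikhonov terms can be omitted from a monotone affine variational inequality on a bounded box if the perturbed problem is to be uniquely solvable for every constant term. We show that, for each fixed $\delta>0$, no sufficient condition verifiable in polynomial time can justify omitting $n^\delta$ terms on all the problems which need no regularization at all, unless NP = co-NP. The exact minimization problem is $\Sigma_2^p$-complete. For a prescribed constant term and a small regularization parameter, it is NP-hard to tell whether $n^\delta$ terms suffice or more than $n-n^\delta$ are necessary ($\delta\le 1/2$), even if the matrix is symmetric.

**Keywords:** variational inequalities, partial regularization, $P$-matrices, computational complexity, lower bounds

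## 1. Introduction

Let $K$ be a box in $\mathbb{R}^n$, $M$ an $n\times n$ matrix, and $q\in\mathbb{R}^n$. The affine variational inequality (VI) with these data asks for a point $x^*\in K$ satisfying

$$\langle Mx^*+q,\,x-x^*\rangle\ge 0,\quad \forall x\in K. \tag{1}$$

If $M$ is a $P_0$-matrix, this problem may have many solutions. The Browder-Tikhonov method restores uniqueness by adding $\varepsilon x_i$ to the $i$-th component of the cost mapping for every $i$ (Cottle *et al.*, 1992; Facchinei and Kanzow, 1999). In order to stay closer to the initial problem, Konnov *et al.* (2005) proposed using as few such terms as possible. In the affine case, their perturbed problem is to find $x^\varepsilon\in K$ such that

$$\langle Mx^\varepsilon+q+\varepsilon A_Lx^\varepsilon,\,x-x^\varepsilon\rangle\ge 0,\quad \forall x\in K. \tag{2}$$

Here $\varepsilon>0$, $L$ is a subset of $N=\{1,\dots,n\}$, and $A_L$ is a diagonal matrix with weights $a_{ii}>0$ for $i\in L$ and $a_{ii}=0$ otherwise. On a bounded box, their convergence theorem requires only that (2) have a unique solution. They gave conditions on $L$ ensuring this for mappings whose Jacobians are $Z$-matrices and for two economic models. Later work weakened the coercivity conditions used in regularization methods (Allevi *et al.*, 2006; Konnov, 2006).

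In this paper, we ask how far such conditions on $L$ can be extended. Let $r(M)$ be the least size of a set $L$ for which (2) is uniquely solvable for every $q$. This number is easy to compute if the $P_0$-matrix $M$ is symmetric or is a $Z$-matrix. We show that the situation is entirely different for nonsymmetric positive semidefinite matrices, i.e., for general monotone affine mappings. Our main result (Theorem 1) is a randomized reduction showing that, for each fixed $\delta\in(0,1)$, the cases

$$r(M)=0\qquad\text{and}\qquad r(M)>n-n^{\delta}$$

are hard to distinguish. Hence, unless NP = co-NP, every sufficient condition verifiable in polynomial time prescribes almost full regularization for some problems which need none (Theorem 2). We also prove that the exact problem is $\Sigma_2^p$-complete (Theorem 3), and that adapting $L$ to one given $q$ is hard even for symmetric matrices (Theorem 4).

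The closest earlier results concern the recognition of matrix classes. Detecting a zero principal minor is NP-complete (Chandrasekaran *et al.*, 1982), and recognizing $P$-matrices is co-NP-complete (Coxson, 1994). Tseng (2000) proved co-NP-completeness for $P_0$-matrices and several related classes. These theorems allow arbitrary input matrices, and they concern the existence of a single violation. In Theorem 1 the matrix is always positive semidefinite, and one has to distinguish a $P$-matrix from a matrix in which *every* principal submatrix of order at least $n^\delta$ fails to be a $P$-matrix. We know of no earlier result with such a gap.

In what follows, $M[T]$ is the principal submatrix and $x_T$ the subvector with the index set $T$, and $\det M[\emptyset]=1$. We allow $L=\emptyset$. We write $I$ for the identity matrix, $e$ for the vector of ones, and $s_+=\max\{s,0\}$. For a graph $H$, $\alpha(H)$ is the largest size of an independent set, $\chi(H)$ is the chromatic number, and $H[T]$ is the subgraph induced by $T$. In complexity statements, all data are rational and written in binary, and $\delta$ is a fixed rational number.

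## 2. Technical Preliminaries

We begin with the matrix classes involved.

**Definition 1.** A square matrix $M$ is called

(a) a *$P$-matrix* (resp., a *$P_0$-matrix*) if $\det M[T]>0$ (resp., $\det M[T]\ge0$) for all $T$;

(b) a *$Z$-matrix* if $m_{ij}\le0$ whenever $i\ne j$;

(c) *positive semidefinite* (PSD) if $\langle Mx,x\rangle\ge0$ for all $x$. Symmetry is not required.

Two assumptions are in force throughout.

(A1) *$M$ is a $P_0$-matrix.*

(A2) *$K=\prod_{i=1}^n[\tau_i',\tau_i'']$, where $-\infty<\tau_i'<\tau_i''<+\infty$.*

We shall use the following known facts.

**Proposition 1.** (see Konnov *et al.*, 2005, Prop. 3) *If $M$ is a $P$-matrix, then the VI (1) has exactly one solution for each $q$.*

**Proposition 2.** (Berman and Plemmons, 1994, Ch. 6) *If an irreducible matrix is both a $Z$- and a $P_0$-matrix, then all its proper principal minors are positive.*

**Proposition 3.** (Schwartz, 1980) *Let the variables of a nonzero real polynomial of degree at most $n$ be chosen independently and uniformly from a set of $s$ numbers. Then the polynomial vanishes with probability at most $n/s$.*

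The reductions start from the next three results.

**Proposition 4.** (Feige and Kilian, 1998; Zuckerman, 2007, Thm. 1.2 and its proof) *For each $\eta\in(0,1/2)$, there is a deterministic polynomial-time algorithm which transforms a Boolean formula $\varphi$ into a graph $H$ with $n\ge2$ vertices such that $\chi(H)\le n^\eta$ if $\varphi$ is satisfiable, and $\alpha(H)\le n^\eta$ otherwise.*

**Proposition 5.** (Rutenburg, 1994; Grüne and Wulf, 2025, Thm. 6) *Given a graph with $h$ vertices and integers $k\ge0$ and $1\le t\le h$, it is $\Sigma_2^p$-complete to decide whether some set of at most $k$ vertices meets every independent set of size $t$.*

**Proposition 6.** (see Garey and Johnson, 1979) *Given a graph and an integer $t\ge1$, it is NP-complete to decide whether the graph has an independent set of size $t$. It is also NP-complete to decide whether it has a cut with at least $t$ edges.*

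Recall that $\Sigma_2^p$ is the second level of the polynomial hierarchy. The class RP consists of the languages having a randomized polynomial-time algorithm which accepts each member with probability at least $1/2$ and never accepts a nonmember. Finally, $\mathrm{ZPP}=\mathrm{RP}\cap\text{co-RP}$.

## 3. Admissible Regularization Sets

We first describe the sets $L$ which give uniqueness for all constant terms. The argument is a standard one in complementarity theory, cf. (Cottle *et al.*, 1992, Ch. 3).

**Lemma 1.** *Let (A1) and (A2) hold. Fix $L$, $A_L$ and $\varepsilon>0$, and put $J=N\setminus L$. Then the following assertions are equivalent:*

(a) *the VI (2) has a unique solution for every $q\in\mathbb{R}^n$;*

(b) *$M+\varepsilon A_L$ is a $P$-matrix;*

(c) *$M[J]$ is a $P$-matrix.*

*Proof.* For each $T\subseteq N$, we have

$$\det (M+\varepsilon A_L)[T]=\sum_{U\subseteq T\cap L}\Big(\prod_{i\in U}\varepsilon a_{ii}\Big)\det M[T\setminus U]. \tag{3}$$

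All the terms are nonnegative by (A1). Under (c), the term with $U=T\cap L$ is positive, so (c) implies (b). By Proposition 1, (b) implies (a).

Suppose that (c) fails. Then there are a set $T\subseteq J$ and a vector $d\ne0$ supported in $T$ with $(Md)_T=0$. Note that $A_Ld=0$. Let $\bar x_i$ be the midpoint of $[\tau_i',\tau_i'']$ for $i\in T$, and let $\bar x_i=\tau_i'$ for $i\notin T$. Choose $q$ so that the components of $(M+\varepsilon A_L)\bar x+q$ equal $0$ in $T$ and $1$ outside $T$. Then $\bar x+\theta d$ solves (2) for all sufficiently small $|\theta|$, and (a) fails. ■

Applied to Jacobians, (3) also shows that the $Z$-matrix assumption can be deleted from Proposition 7 of Konnov *et al.* (2005). Thus the whole difficulty lies in finding $J$ and verifying (c).

**Definition 2.** A set $L\subseteq N$ is called *admissible* for $M$ if it satisfies the conditions of Lemma 1.

Admissibility does not depend on $K$, $\varepsilon$ or the weights, and $r(M)$ is the least size of an admissible set. Two cases are simple.

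**Proposition 7.** *Let (A1) hold.*

(a) *If $M$ is symmetric, then $r(M)=n-\operatorname{rank}M$.*

(b) *If $M$ is a $Z$-matrix, then $r(M)$ is the number of singular diagonal blocks in its Frobenius normal form.*

*In both cases, a smallest admissible set can be found in polynomial time.*

*Proof.* In case (a), $M$ is a Gram matrix. Hence $M[J]$ is a $P$-matrix exactly when the columns of $M$ with indices in $J$ are linearly independent, and the complement of a column basis is optimal.

In case (b), each principal minor of $M$ is a product of principal minors of the irreducible diagonal blocks. By Proposition 2, $L$ is admissible if and only if it contains an index from every singular block. ■

For PSD matrices, admissibility can be expressed through a homogeneous system.

**Lemma 2.** *Let $M=S+W$, where $S$ is symmetric and PSD, and $W$ is skew-symmetric. Then (A1) holds. Moreover, $L$ is admissible if and only if $x_L\neq0$ for every nonzero solution $x$ of the system*

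$$Sx=0,\qquad x_i(Wx)_i=0\quad\text{for } i\in N. \tag{4}$$

*Proof.* For $\lambda>0$, the matrix $M[T]+\lambda I$ has a positive definite quadratic form and is therefore nonsingular. Its determinant is positive for large $\lambda$, hence for all $\lambda>0$. This gives (A1).

If $M[T]$ is singular, extend a nonzero vector of its kernel by zeros to a vector $x$. Then $x_i(Mx)_i=0$ for all $i$. Therefore $\langle Sx,x\rangle=\langle Mx,x\rangle=0$, so $Sx=0$ and (4) holds. Conversely, if $x\ne0$ satisfies (4) and $T$ is its support, then $M[T]x_T=0$. It remains to use Lemma 1(c). ■

## 4. Lower Bounds for the Number of Regularization Terms

The main construction combines two matrices. The first is symmetric and has low rank, so all its large principal minors vanish. The second is the Tutte matrix of a graph (Tutte, 1947), evaluated at random as in (Lovász, 1979). Adding it makes a principal minor positive whenever the index set contains no large independent set.

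Let $H$ be a graph with the vertex set $N$, and let $1\le m\le n$. Denote by $V$ the $m\times n$ Vandermonde matrix with entries $v_{kj}=j^{\,k-1}$, and put $S=V^{\top}V$. Any $m$ columns of $V$ are linearly independent. Hence

$$\det S[T]>0\ \text{ if } |T|\le m,\qquad \det S[T]=0\ \text{ if } |T|>m. \tag{5}$$

Assign a number $w_{ij}$ to each edge $\{i,j\}$ with $i<j$. Let $W(w)$ be the skew-symmetric matrix which has $w_{ij}$ in position $(i,j)$, $-w_{ij}$ in position $(j,i)$, and zeros in the positions not corresponding to edges. Then

$$M(w)=S+W(w) \tag{6}$$

is PSD for every $w$.

**Lemma 3.** (a) *For every $w$, if $M(w)[J]$ is a $P$-matrix, then $\alpha(H[J])\le m$.*

(b) *Let the numbers $w_{ij}$ be chosen independently and uniformly from $\{1,\dots,4^n\}$. Then, with probability at least $1/2$, $M(w)[J]$ is a $P$-matrix for all $J$ with $\alpha(H[J])\le m$.*

*Proof.* If $T$ is an independent set of size $m+1$, then $M(w)[T]=S[T]$, which is singular by (5). This proves (a).

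To prove (b), fix $T$ with $\alpha(H[T])\le m$. We claim that $\det M(w)[T]$ is not the zero polynomial in $w$. Take a matching in $H[T]$ which is maximal under inclusion. Let $\mu$ be its size and $U$ the set of vertices of $T$ which it leaves uncovered. By maximality, $U$ is independent, so $|U|\le m$.

Put $w_{ij}=\theta$ on the matching and $w_{ij}=0$ on all the other edges. Then $\theta$ occurs in exactly $2\mu$ rows of $M(w)[T]$. By multilinearity in the rows, the coefficient of $\theta^{2\mu}$ in the determinant equals

$$\det\begin{pmatrix}\Omega&0\\ *&S[U]\end{pmatrix}=\det S[U].$$

Here the matched pairs are listed first, and $\Omega$ is block diagonal with $\mu$ blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. This coefficient is positive by (5), which proves the claim.

There are at most $2^n$ such sets $T$. By Proposition 3, the probability that at least one of the corresponding minors vanishes is at most $2^n n/4^n\le1/2$. If none vanishes, all of them are positive by Lemma 2. Since $\alpha(H[T])\le\alpha(H[J])$ for $T\subseteq J$, we obtain (b). ■

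**Theorem 1.** *For each $\delta\in(0,1)$, there is a randomized polynomial-time algorithm which transforms a Boolean formula $\varphi$ into an integer PSD matrix $M$ of some order $n\ge2$ with the following properties:*

(i) *if $\varphi$ is satisfiable, then $r(M)>n-n^\delta$ for every outcome of the random choices;*

(ii) *if $\varphi$ is unsatisfiable, then $r(M)=0$ with probability at least $1/2$.*

*Proof.* Let $H$ be the graph given by Proposition 4 with $\eta=\delta/3$, and put $m=\lfloor n^\eta\rfloor$. The algorithm returns the matrix (6), with $w$ chosen as in Lemma 3(b). Its entries have $O(n\log n)$ binary digits and are computable in polynomial time.

Suppose that $\varphi$ is satisfiable, and color $H$ properly with at most $n^\eta$ colors. Let $L$ be admissible and $J=N\setminus L$. By Lemma 3(a), $J$ contains at most $m$ vertices of each color. Hence $|J|\le n^{2\eta}<n^\delta$, which gives (i).

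If $\varphi$ is unsatisfiable, then $\alpha(H)\le m$. Lemma 3(b) with $J=N$ now gives (ii). ■

Since (i) holds for all random choices, Theorem 1 restricts sufficient conditions as well as algorithms. We make both notions precise.

**Definition 3.** (a) A *certification rule* is a deterministic polynomial-time algorithm whose input is an integer PSD matrix $M$, a set $L$, and a binary string (the certificate) of length bounded by a fixed polynomial in the size of $M$. It may accept only if $L$ is admissible for $M$.

(b) A *selection rule* is a deterministic polynomial-time algorithm which returns an admissible set for every integer PSD matrix.

A rule *saves $s$ terms at $M$* if it accepts with some certificate (resp., returns) a set $L$ with $|L|\le n-s$.

For example, Konnov *et al.* (2005) justify their choice of $L$ in the Walrasian model by showing that the unregularized block is a $Z$-matrix which maps some positive vector to a positive vector. For affine mappings this test is a certification rule, the vector being the certificate. Another example is the test of whether $DM[J]$ is positive definite, with a positive diagonal matrix $D$ as the certificate. Definition 3(a) places no limit on the work spent in finding $L$ and the certificate.

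**Theorem 2.** *Let $\delta\in(0,1)$.*

(i) *If some certification rule saves $n^\delta$ terms at every integer PSD matrix $M$ of sufficiently large order $n$ with $r(M)=0$, then* NP = co-NP.

(ii) *If some selection rule has this property, then* NP = ZPP.

*Proof.* Let the rule have the stated property for $n\ge n_0$. Given $\varphi$, construct $M$ as in Theorem 1. If $n<n_0$, compute all the principal minors and accept exactly when $r(M)=0$. If $n\ge n_0$, accept exactly when the rule accepts (resp., returns) a set $L$ with $|L|\le n-n^\delta$. By Theorem 1(i), a satisfiable formula is never accepted.

In case (i), we guess $w$, $L$ and the certificate nondeterministically. By Theorem 1(ii), each unsatisfiable formula is accepted for some guess. Thus co-NP $\subseteq$ NP, and the two classes coincide.

In case (ii), we choose $w$ at random. Each unsatisfiable formula is then accepted with probability at least $1/2$, so co-NP $\subseteq$ RP $\subseteq$ NP. It follows that NP = co-NP = RP = co-RP = ZPP. ■

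Theorem 2 covers every positive power of $n$. On the other hand, a logarithmic saving is possible. Fix $c>0$ and let $J$ consist of the first $\min\{n,\lceil c\log_2n\rceil\}$ indices. One can evaluate the $O(n^c)$ principal minors of $M[J]$, and return $N\setminus J$ if all of them are positive and $N$ otherwise. For large $n$, this selection rule saves $c\log_2 n$ terms whenever $r(M)=0$.

We next determine the complexity of the exact problem. The construction here is deterministic and uses only small numbers.

**Theorem 3.** *Consider integer PSD matrices $M$ whose entries do not exceed the order $n$ in absolute value.*

(i) *Given $M$ and $k$, it is $\Sigma_2^p$-complete to decide whether $r(M)\le k$.*

(ii) *It is co-NP-complete to decide whether $M$ is a $P$-matrix.*

(iii) *For each $\delta\in(0,1)$, it is co-NP-hard to distinguish $r(M)=0$ from $r(M)\ge n^{1-\delta}$.*

*Proof.* The inequality $r(M)\le k$ says that there exists $L$ with $|L|\le k$ such that $\det M[T]>0$ for all $T\subseteq N\setminus L$. Determinants can be computed, and the PSD property can be tested, in polynomial time. So the problem in (i) belongs to $\Sigma_2^p$, and that in (ii) belongs to co-NP.

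Take a graph with $h$ vertices and adjacency matrix $B$, and let $1\le t\le h$. Put $C=ee^\top-tI$ and $M=S+W$, where

$$S=\begin{pmatrix}I&0&-I\\0&I&-I\\-I&-I&2I\end{pmatrix},\qquad W=\begin{pmatrix}0&0&C\\0&0&B\\-C&-B&0\end{pmatrix}.$$

The order of $M$ is $3h$, and its entries are at most $\max\{t,2\}$ in absolute value. The matrix $W$ is skew-symmetric. For $x=(x^1,x^2,x^3)$, we have

$$\langle Sx,x\rangle=\|x^1-x^3\|^2+\|x^2-x^3\|^2.$$

Thus $M$ is PSD, and $Sx=0$ means that $x=(u,u,u)$ for some $u\in\mathbb{R}^h$. For such a vector, $Wx=(Cu,Bu,-Cu-Bu)$. The system (4) therefore reduces to

$$u_i\big(\langle e,u\rangle-tu_i\big)=0,\qquad u_i(Bu)_i=0,\qquad i=1,\dots,h. \tag{7}$$

Let $u\neq0$ satisfy (7). By the first group of equations, every nonzero component of $u$ equals $\langle e,u\rangle/t$. Summing the components shows that exactly $t$ of them are nonzero. By the second group, no two vertices in the support of $u$ are adjacent. Conversely, each multiple of the indicator vector of an independent set of size $t$ satisfies (7).

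Each vertex corresponds to three indices of $M$. By Lemma 2, $L$ is admissible exactly when the vertices having an index in $L$ meet every independent set of size $t$. Hence $r(M)$ is the least number of vertices meeting all these sets. Propositions 5 and 6 now give (i) and (ii).

For (iii), form the block diagonal matrix with $(3h)^{\lceil1/\delta\rceil}$ copies of $M$. Its order $n$ satisfies $3h\le n^\delta$. Since $r$ is additive over diagonal blocks, its value is $0$ if $r(M)=0$, and at least $n/(3h)\ge n^{1-\delta}$ otherwise. ■

## 5. Regularization of a Single Problem

For one prescribed vector $q$, the VI (2) may have a unique solution although $L$ is not admissible. One might hope to avoid the preceding bounds in this way. However, the choice of $L$ then becomes hard even for symmetric matrices, in contrast to Proposition 7(a).

The proof represents cuts by a piecewise linear function. This is a standard device, used in a similar way for neural networks by Froese *et al.* (2024). Here the argument of the function is the displacement of the solution caused by the regularization terms.

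**Theorem 4.** *Let $\delta\in(0,1/2]$. Given a symmetric PSD matrix $M$, a vector $q$ and a box $K$ satisfying (A2), it is NP-hard to distinguish the following cases:*

(a) *there is a set $L$ with $|L|\le n^\delta$ such that the VI (2) with unit weights has a unique solution for every $\varepsilon>0$;*

(b) *for every $L$ with $|L|\le n-n^\delta$, the VI (2) has more than one solution whenever $\varepsilon a_{ii}\le1/n$ for all $i$.*

*Proof.* Take a graph with vertices $1,\dots,h$ and edge set $\mathcal E$, and an integer $t$ with $1\le t\le|\mathcal E|$. In particular, $h\ge2$. We construct a problem which satisfies (a) if the graph has a cut with at least $t$ edges, and (b) otherwise. The result will then follow from Proposition 6.

*Step 1: Construction.* Let $\mathcal P$ consist of the ordered pairs $(i,j)$ with $\{i,j\}\in\mathcal E$, together with the pairs $(i,0)$, $i=1,\dots,h$. Put

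$$\nu=|\mathcal P|=2|\mathcal E|+h,\qquad n_1=2+h+\nu,\qquad n=(n_1+2)^{\lceil1/\delta\rceil}.$$

The components of $x\in\mathbb{R}^n$ and their ranges, which define $K$, are

$$u,v\in[0,2],\qquad s_1,\dots,s_h\in[0,1],\qquad y_{ij}\in[0,2]\ \text{ for }(i,j)\in\mathcal P,\qquad z_1,\dots,z_{n-n_1}\in[0,1].$$

Introduce the following affine functions of $x$:

$$d_0=3-u-v,\qquad d_i=1-s_i,\qquad \rho_{ij}=y_{ij}-d_i+d_j,\qquad \zeta=\sum_l z_l,$$

$$\psi=\sum_{(i,j)\in\mathcal P,\ j\ne0}y_{ij}-\Big(t-\frac12\Big)d_0-t\sum_{i=1}^hy_{i0}.$$

Write $\xi=(d,\rho)$. Substituting $y_{ij}=\rho_{ij}+d_i-d_j$ gives $\psi=\langle g,\xi\rangle$ with a constant vector $g$. Let $\Lambda=8t\nu^2$, and let $\Gamma$ be the least integer exceeding both $\|g\|^2$ and $\max_K|\psi|$. Define

$$f(x)=\frac\Lambda2\|d\|^2+\frac12\|\rho\|^2+\zeta\psi+\frac\Gamma2\zeta^2.$$

Since $2f\ge\|\xi+\zeta g\|^2+(\Gamma-\|g\|^2)\zeta^2$, the function $f$ is a positive definite quadratic form in $(\xi,\zeta)$. Hence $\nabla f(x)=Mx+q$ with a symmetric PSD matrix $M$. All these data are computable in polynomial time.

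The solutions of (2) are the minimizers over $K$ of

$$f_\varepsilon(x)=f(x)+\frac\varepsilon2\langle A_Lx,x\rangle.$$

Minimizers exist because $K$ is compact. They all have the same values of $\xi$, $\zeta$ and $x_L$, since $f_\varepsilon$ is a strictly convex function of these quantities.

*Step 2: A large cut implies (a).* Let the vertex set $U$ define a cut with at least $t$ edges. Let $L$ consist of the indices of $u$ and of $s_i$, $i\in U$, with unit weights. Then $|L|\le n_1\le n^\delta$.

We first minimize $f_\varepsilon$ under the restriction $z=0$. The vector $d$ ranges over $[-1,3]\times[0,1]^h$. For fixed $d$, the best values of the remaining variables are $y_{ij}=(d_i-d_j)_+$, $u=(1-d_0)_+$ and $v=3-d_0-u$. With these values, $f_\varepsilon$ and $\psi$ become, respectively,

$$\Phi(d)=\frac\Lambda2\|d\|^2+\frac12\sum_{(i,j)\in\mathcal P}(d_j-d_i)_+^2+\frac\varepsilon2\sum_{i\in U\cup\{0\}}(1-d_i)_+^2,$$

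$$\Psi(d)=\sum_{\{i,j\}\in\mathcal E}|d_i-d_j|-\Big(t-\frac12\Big)d_0-t\sum_{i=1}^h(d_i-d_0)_+.$$

Let $\bar d$ minimize $\Phi$ over $[-1,3]\times[0,1]^h$. Put $\sigma=\varepsilon/(\Lambda+\varepsilon)$, and let $d^*_i=\sigma$ for $i\in U\cup\{0\}$ and $d_i^*=0$ otherwise. The point $d^*$ is feasible.

At $d^*$, the gradients of the first and third terms of $\Phi$ cancel. Each of the $\nu$ summands of the second term has a gradient of norm at most $\sqrt2\,\sigma$. Since $\Phi$ is strongly convex with constant $\Lambda$, we obtain

$$\|\bar d-d^*\|\le\|\nabla\Phi(d^*)\|/\Lambda\le\sqrt2\,\nu\sigma/\Lambda.$$

By the choice of $U$, $\Psi(d^*)\ge\sigma/2$. The Lipschitz constant of $\Psi$ is at most $\sqrt2\,t\nu+t\le2\sqrt2\,t\nu$. Therefore

$$\Psi(\bar d)\ge\sigma/2-4t\nu^2\sigma/\Lambda=0.$$

At the restricted minimizer, we thus have $\partial f_\varepsilon/\partial z_l=\Psi(\bar d)\ge0$ for all $l$. By convexity, this point minimizes $f_\varepsilon$ over the whole of $K$. Every other minimizer has the same $\xi$ and $u$, and has $\zeta=0$. These values determine all the components of a point of $K$, so (a) holds.

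*Step 3: The absence of a large cut implies (b).* Suppose that every cut has at most $t-1$ edges. Let $|L|\le n-n^\delta$ and $\varepsilon a_{ii}\le1/n$ for all $i$. Since $n^\delta\ge n_1+2$, at least two of the variables $z_l$ are not regularized. Assume, for a contradiction, that $f_\varepsilon$ has a unique minimizer $x$.

We first show that $z=0$. If $z_l=1$, then $\partial f_\varepsilon/\partial z_l\ge\psi+\Gamma>0$, which contradicts optimality. Hence $z_l<1$ for all $l$. If $z_l>0$, choose an unregularized variable $z_{l'}$ with $l'\ne l$ and transfer a small amount from $z_l$ to $z_{l'}$. This leaves $f$ unchanged and does not increase the regularization term, contrary to uniqueness. So $z=0$, and optimality in $z$ gives $\psi\ge0$.

Optimality in $y_{ij}$ now yields

$$y_{ij}=(d_i-d_j)_+/(1+\varepsilon a),$$

where $a\ge0$ is the weight of this variable. Since $\varepsilon a\le1/n\le1/(2t)$, we have $t/(1+\varepsilon a)\ge t-1/2$. Consequently,

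$$\psi\le\sum_{\{i,j\}\in\mathcal E}|d_i-d_j|-\Big(t-\frac12\Big)\Delta,\qquad\text{where}\quad\Delta=d_0+\sum_{i=1}^h(d_i-d_0)_+.$$

Observe that $d_1,\dots,d_h\ge0$ and $\Delta\ge\max_{0\le i\le h}d_i\ge0$. Let $c(\theta)$ be the number of edges in the cut defined by $\{i\ge1\mid d_i>\theta\}$. Then

$$\sum_{\{i,j\}\in\mathcal E}|d_i-d_j|=\int_0^\Delta c(\theta)\,d\theta\le(t-1)\Delta.$$

It follows that $0\le\psi\le-\Delta/2$, so $\Delta=0$. Hence $d_1=\dots=d_h=0$ and $d_0\le0$. But then $\Delta=(h-1)|d_0|$, so $d_0=0$ as well.

We conclude that $y=0$, $\xi=0$ and $\zeta=0$, and therefore $\nabla f(x)=0$. Also $u+v=3$, so $u,v\ge1$. If $u$ or $v$ were regularized, the corresponding partial derivative of $f_\varepsilon$ would be positive, and decreasing this variable would decrease $f_\varepsilon$. So neither is regularized. Then every pair $(u,v)\in[0,2]^2$ with $u+v=3$ gives a minimizer, which is the desired contradiction. ■

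## 6. Application to a Market Equilibrium Model

Consider a market for $n$ commodities whose prices are confined to a box $K$ satisfying (A2) with $\tau_i'>0$. Suppose that the excess demand is affine, $E(p)=-Mp-q$. Unlike in the Walrasian model of Konnov *et al.* (2005), homogeneity is not assumed. The equilibrium prices are the solutions of (1). The law of demand,

$$\langle E(p)-E(p'),p-p'\rangle\le0,\quad\forall p,p'\in K,$$

says that $M$ is PSD. An admissible set is a list of prices whose regularization gives a unique equilibrium after every constant shift of the excess demand.

Suppose that the law of demand holds. If the commodities are gross substitutes, or if the cross-price effects are symmetric, then Proposition 7 provides a shortest list in polynomial time. For gross complements, an exponentially small relative asymmetry already brings back the lower bounds.

**Corollary 1.** *Theorems 1 and 2 remain valid if only integer PSD matrices satisfying*

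$$m_{ij}>0,\qquad|m_{ij}-m_{ji}|\le2^{-n}m_{ij}\qquad\text{for all } i,j\in N \tag{8}$$

*are considered.*

*Proof.* Replace $S$ in (6) by $16^nS$. This does not change the solutions of (4), so by Lemma 2 it does not change the admissible sets. All the entries of $V^\top V$ are at least $1$, and $|w_{ij}|\le4^n$. Hence the new matrix satisfies $m_{ij}\ge16^n-4^n$ and $|m_{ij}-m_{ji}|\le2\cdot4^n$, which gives (8) for $n\ge2$. The proof of Theorem 2 applies the rules only to the matrices produced by the reduction, so it is unchanged. ■

## 7. Concluding Remarks

For affine $P_0$ problems on bounded boxes, the smallest number of regularization terms giving uniqueness for all constant terms can be computed efficiently under symmetry or the $Z$-property. Monotonicity alone does not permit this. Unless NP = co-NP, no condition verifiable in polynomial time guarantees a saving of $n^\delta$ terms, even on the problems where all $n$ terms are superfluous. Thus, in the worst case, special structure such as that used by Konnov *et al.* (2005) is necessary for a substantial verifiable improvement on full regularization.

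Three questions remain open. First, the reduction in Theorem 1 is randomized, and under the assumption P $\ne$ NP alone we have only the smaller gap of Theorem 3(iii). Second, we do not know whether a saving which grows faster than $\log n$, but more slowly than every power of $n$, can be guaranteed. Third, the matrices in Theorem 1 have large entries, and we do not know whether the same gap holds with polynomially bounded ones.

## References

Allevi E., Gnudi A. and Konnov I.V. (2006): *Regularization of non-monotone multi-valued variational inequalities with applications to partitionable problems*. — Working paper, University of Bergamo.

Berman A. and Plemmons R.J. (1994): *Nonnegative Matrices in the Mathematical Sciences*. — Philadelphia: SIAM.

Chandrasekaran R., Kabadi S.N. and Murty K.G. (1982): *Some NP-complete problems in linear programming*. — Oper. Res. Lett., Vol. 1, No. 3, pp. 101–104.

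Cottle R.W., Pang J.-S. and Stone R.E. (1992): *The Linear Complementarity Problem*. — Boston: Academic Press.

Coxson G.E. (1994): *The P-matrix problem is co-NP-complete*. — Math. Program., Vol. 64, pp. 173–178.

Facchinei F. and Kanzow C. (1999): *Beyond monotonicity in regularization methods for nonlinear complementarity problems*. — SIAM J. Contr. Optim., Vol. 37, No. 4, pp. 1150–1161.

Feige U. and Kilian J. (1998): *Zero knowledge and the chromatic number*. — J. Comput. Syst. Sci., Vol. 57, No. 2, pp. 187–199.

Froese V., Grillo M. and Skutella M. (2024): *Complexity of injectivity and verification of ReLU neural networks*. — Preprint, arXiv:2405.19805.

Garey M.R. and Johnson D.S. (1979): *Computers and Intractability: A Guide to the Theory of NP-Completeness*. — San Francisco: Freeman.

Grüne C. and Wulf L. (2025): *The complexity of blocking all solutions*. — Preprint, arXiv:2502.05348.

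Konnov I.V. (2006): *On the convergence of a regularization method for variational inequalities*. — Zh. Vychisl. Mat. Mat. Fiz., Vol. 46, No. 4, pp. 568–575.

Konnov I., Mazurkevich E. and Ali M. (2005): *On a regularization method for variational inequalities with $P_0$ mappings*. — Int. J. Appl. Math. Comput. Sci., Vol. 15, No. 1, pp. 35–44.

Lovász L. (1979): *On determinants, matchings, and random algorithms*, In: Fundamentals of Computation Theory (L. Budach, Ed.). — Berlin: Akademie-Verlag, pp. 565–574.

Rutenburg V. (1994): *Propositional truth maintenance systems: Classification and complexity analysis*. — Ann. Math. Artif. Intell., Vol. 10, No. 3, pp. 207–231.

Schwartz J.T. (1980): *Fast probabilistic algorithms for verification of polynomial identities*. — J. ACM, Vol. 27, No. 4, pp. 701–717.

Tseng P. (2000): *Co-NP-completeness of some matrix classification problems*. — Math. Program., Vol. 88, No. 1, pp. 183–192.

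Tutte W.T. (1947): *The factorization of linear graphs*. — J. London Math. Soc., Vol. 22, No. 2, pp. 107–111.

Zuckerman D. (2007): *Linear degree extractors and the inapproximability of Max Clique and Chromatic Number*. — Theory of Computing, Vol. 3, pp. 103–128.
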